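\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\SMI}{\textsc{Min-BP-SMI}\xspace}
\newcommand{\SRI}{\textsc{Min-BP-SRI}\xspace}
\newcommand{\Clique}{\textsc{Clique}\xspace}
\newcommand{\wone}{\ensuremath{\mathsf{W}[1]}\xspace}
\newcommand{\fpt}{\ensuremath{\mathsf{FPT}}\xspace}
\newcommand{\np}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\ppp}{\mathcal{P}}
\newcommand{\vv}{\mathbf{v}}

\newcommand{\problem}[4]{%
  \begin{center}
    \begin{minipage}{0.94\linewidth}
      #1\\[0.2ex]
      \textbf{Input:} #2\\[0.2ex]
      \textbf{#3:} #4
    \end{minipage}
  \end{center}}

\title{A Short Proof of the \fpt-Inapproximability of Almost Stable Matching}
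\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In \SMI, one is given a stable marriage instance with strict, incomplete preference lists and a number~$k$, and seeks a matching of size at least~$k$ with the fewest blocking pairs.
  Chen, Roy, and Simola proved that, for every computable function~$F$, it is \wone-hard with respect to~$\beta$ to tell whether the optimum is at most~$\beta$ or at least $F(\beta)\cdot\beta$, even if the matching has to be perfect.

  We give a simpler proof.
  It uses one gadget, a path on which every inner agent prefers the neighbor toward the middle, and one formula gives the number of blocking pairs of every perfect matching.
  We also derive their corresponding result for stable roommates with incomplete lists.
  With longer paths, the same construction shows that \SMI with $n$ agents and lists of unbounded length is \np-hard to approximate within $n^{2-\varepsilon}$ for every fixed $\varepsilon>0$. The exponent~$2$ is optimal.
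\end{abstract}

\section{Introduction}

Clearinghouses that assign doctors to hospitals or students to schools usually aim for a \emph{stable} matching, one in which no two agents would both gain by leaving their assignments for each other.
Two such agents are called a \emph{blocking pair}.

In the marriage model of Gale and Shapley~\cite{GS62}, the agents form two sides and a stable matching always exists.
If the preference lists are strict but incomplete, however, all stable matchings have the same size~\cite{GSo85}, and this size can be smaller than that of a maximum matching.
Matching more agents then has a price in blocking pairs, and \SMI asks to minimize this price.
In the roommates model there are no sides and there may be no stable matching at all.
The problem \SRI asks for a matching, of any size, with the fewest blocking pairs.

Both problems are hard to approximate in polynomial time, and both are \wone-hard with respect to the number~$\beta$ of blocking pairs.
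Chen, Roy, and Simola~\cite{CRS25} showed that allowing approximation and fixed-parameter running time together does not help: unless $\fpt=\wone$, no computable function of~$\beta$ is achievable as an approximation factor.
This note gives a short proof of their theorem.

\subsection{Our Contributions}

We reprove the main theorem of~\cite{CRS25} in full, including the restriction to perfect matchings (Theorem~\ref{thm:main}).
The only external fact used is the \wone-hardness of \Clique.
From a graph $G=(V,E)$ and integers $h,L\ge 1$, we build a marriage instance whose perfect matchings correspond to the tuples $(v_1,\dots,v_h)\in V^h$.
The matching of such a tuple has exactly
\[
  h+L^2\cdot\bigl|\{(i,j) : 1\le i<j\le h,\ \{v_i,v_j\}\notin E\}\bigr|
\]
blocking pairs, and the theorem follows by taking $L$ large.

The reduction in~\cite{CRS25} selects both vertices and edges, and enforces their consistency through many copies of a four-cycle gadget.
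It has seven types of agents on each side, and its two directions are analyzed separately.
Our reduction has three types of agents on each side and a single rule for the preferences.
It needs no edge gadgets and no amplification gadgets, because the path that selects a vertex also produces the gap.
Both directions are read off from the formula.

We then deduce the roommates result of~\cite{CRS25} (Corollary~\ref{cor:roommates}).
Finally, a different value of~$L$ enlarges the gap for \SMI to $F(\beta)\cdot n^{2-\varepsilon}$, where $n$ is the number of agents and $\varepsilon>0$ is fixed (Corollary~\ref{cor:poly}).
As in~\cite{CRS25}, the preference lists in all our reductions have unbounded length.

\subsection{Related Work}

Bir\'o, Manlove, and Mittal~\cite{BMM10} proved that \SMI is \np-hard to approximate within $n^{1-\varepsilon}$.
Hamada, Iwama, and Miyazaki~\cite{HIM09} obtained this bound for lists of length at most three.
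We are not aware of an earlier bound with a larger exponent; see Glitzner and Manlove~\cite{GM26} for a recent overview.
Gupta et al.~\cite{GJRSZ20} proved \wone-hardness with respect to~$\beta$, and the reduction of~\cite{CRS25} is built on theirs.
Mnich and Schlotter~\cite{MS16} proved \wone-hardness for the variant in which prescribed agents must be matched.
For \SRI, Abraham, Bir\'o, and Manlove~\cite{ABM06} proved \np-hardness of approximation within $n^{1/2-\varepsilon}$, and Chen et al.~\cite{CHSY18} proved \wone-hardness with respect to~$\beta$.
The paper~\cite{CRS25} also contains an approximation scheme for preferences with ties, which we do not treat here.

Several of our ingredients come from this literature.
Selecting a vertex by switching the matching along a path between two selectors, at the cost of one blocking pair, is taken from~\cite{GJRSZ20,CRS25}; see also~\cite{MS16}.
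Selecting only vertices and detecting conflicts through blocking pairs is the approach of~\cite{CHSY18}.
Pairs that can block but lie in no perfect matching are used in~\cite{CRS25}, and creating a gap by replicating potential blocking pairs goes back at least to~\cite{ABM06,BMM10,HIM09}.
What we add is the observation that one path, with preferences directed toward its middle, can do both the selection and the amplification.

\section{Preliminaries}

We write $[h]$ for $\{1,\dots,h\}$.

\paragraph{Preference profiles and matchings.}
A \emph{profile}~$\ppp$ consists of $n$ agents, a set of unordered \emph{acceptable pairs} of agents, and, for each agent, a strict ranking of the agents acceptable to it.
It is a \emph{marriage} profile if the agents are partitioned into sets $U$ and~$W$ so that each acceptable pair meets both.
A \emph{matching}~$M$ is a set of disjoint acceptable pairs, and it is \emph{perfect} if it covers all agents.
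An acceptable pair $\{x,y\}\notin M$ \emph{blocks}~$M$ if each of $x$ and $y$ is unmatched or prefers the other to its partner in~$M$.

\paragraph{Problem definitions.}
We consider the following two problems.

\problem{\SMI}{A marriage profile $\ppp$ and an integer $k\ge0$.}{Task}{Among the matchings of size at least $k$, find one with the fewest blocking pairs.}

\problem{\SRI}{A profile $\ppp$.}{Task}{Among all matchings, find one with the fewest blocking pairs.}

\paragraph{Fixed-parameter inapproximability.}
For background on parameterized complexity, see~\cite{CFK15}.
To prove that distinguishing two cases (i) and~(ii) is \emph{\wone-hard with respect to~$\beta$}, we map each instance $(I,h)$ of a \wone-hard problem, in time $f(h)\cdot|I|^{O(1)}$, to an instance with $\beta\le f(h)$, where $f$ is computable.
Yes-instances must be mapped to case~(i) and no-instances to case~(ii).
An algorithm that distinguishes the two cases in \fpt time with respect to~$\beta$ would then imply $\fpt=\wone$.

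\section{\fpt Inapproximability of \SMI and \SRI}

We reduce from the following problem, which is \np-hard~\cite{Karp72} and \wone-hard with respect to~$h$~\cite{DF95}.

\problem{\Clique}{A simple undirected graph $G=(V,E)$ and an integer $h$ with $1\le h\le |V|$.}{Question}{Does $G$ contain $h$ pairwise adjacent vertices?}

The idea is to offer one path per vertex in each of $h$ layers, so that a perfect matching has to choose one path in every layer.
Choosing a path moves $L$ agents of each side from their first to their last choice.
If two chosen paths represent non-adjacent vertices, then these agents form $L^2$ blocking pairs.

\begin{theorem}[{\cite[Theorem 1]{CRS25}}]\label{thm:main}
  For every computable function $F\colon\mathbb{N}\to\mathbb{N}$, the following two cases are \wone-hard to distinguish with respect to~$\beta$, given a marriage profile~$\ppp$ and integers $k$ and~$\beta$:
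  \begin{enumerate}
    \item[(i)] some matching of size $k$ has at most $\beta$ blocking pairs;
    \item[(ii)] every matching of size at least $k$ has more than $F(\beta)\cdot\beta$ blocking pairs.
  \end{enumerate}
  This holds even if $k=n/2$, that is, for perfect matchings.
\end{theorem}

\begin{figure}[t]
  \centering
  \begin{tikzpicture}[x=1.05cm,y=1cm]
    \draw[gray] (0,0) -- (11,0);
    \draw[gray] (0,-1.4) -- (11,-1.4);
    \node[left] at (-0.4,0) {idle};
    \node[left] at (-0.4,-1.4) {chosen};
    \foreach \p in {1,3,5,7,9} {\draw[line width=2.4pt] (\p,0) -- ++(1,0);}
    \foreach \p in {0,2,4,6,8,10} {\draw[line width=2.4pt] (\p,-1.4) -- ++(1,0);}
    \foreach \yy in {0,-1.4} {
      \foreach \p/\lab in {1/w_3,3/w_2,5/w_1,6/u_1,8/u_2,10/u_3} {
        \node[circle,draw,fill=black,inner sep=2.4pt] at (\p,\yy) {};
        \node at (\p,\yy-0.42) {$\lab$};
      }
      \foreach \p in {2,4,7,9} {
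        \node[circle,draw,fill=white,inner sep=2.4pt] at (\p,\yy) {};
      }
      \foreach \p/\lab in {0/s_i,11/t_i} {
        \node[rectangle,draw,fill=gray!40,inner sep=3.2pt] at (\p,\yy) {};
        \node at (\p,\yy-0.42) {$\lab$};
      }
      \foreach \p in {1,...,5} {\draw[->] (\p,\yy+0.27) -- ++(0.38,0);}
      \foreach \p in {6,...,10} {\draw[->] (\p,\yy+0.27) -- ++(-0.38,0);}
    }
  \end{tikzpicture}
  \caption{The two states of a path $P(i,v)$ for $L=3$. Ports are black, spacers are white, and selectors are squares. Arrows point to first choices, and thick edges are matched. Cross pairs are not drawn.}
  \label{fig:path}
\end{figure}

\begin{proof}
  Let $(G,h)$ be an instance of \Clique.
  The construction depends on an integer $L\ge1$, which we fix at the end.

  \paragraph{Agents.}
  For each $i\in[h]$, create two \emph{selectors} $s_i$ and~$t_i$.
  For each $i\in[h]$ and $v\in V$, join $s_i$ to~$t_i$ by a path $P(i,v)$ through $4L-2$ new agents:
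  \[
    s_i,\ \ w_L,\ \circ,\ w_{L-1},\ \circ,\ \dots,\ \circ,\ w_1,\ \ u_1,\ \circ,\ \dots,\ \circ,\ u_{L-1},\ \circ,\ u_L,\ \ t_i.
  \]
  The agents $u_r$ and $w_r$ are the \emph{ports} of the path (we omit $i$ and $v$ from their names), and each $\circ$ is an agent called a \emph{spacer}; see Figure~\ref{fig:path}.
  Along each path, the agents belong alternately to $U$ and~$W$, so that $s_i,u_r\in U$ and $t_i,w_r\in W$.
  The agents on the paths $P(i,v)$, $v\in V$, form \emph{layer}~$i$.
  Each layer has equally many agents in $U$ and in~$W$.

  \paragraph{Agents' preference orders.}
  There are two kinds of acceptable pairs.
  First, neighbors on a path are acceptable to each other.
  Second, whenever $i<j$ and $\{v,v'\}\notin E$, which includes the case $v=v'$, each of the $L$ ports $u_r$ of $P(i,v)$ forms an acceptable \emph{cross pair} with each of the $L$ ports $w_{r'}$ of $P(j,v')$.

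  \emph{Every port and every spacer ranks first its path neighbor toward the middle of the path, and ranks last its other path neighbor.}
  In particular, $w_1$ and $u_1$ rank each other first.
  All remaining rankings are arbitrary.
  This defines the profile~$\ppp$.

  \medskip
  For a tuple $\vv=(v_1,\dots,v_h)\in V^h$, call the paths $P(i,v_i)$ \emph{chosen} and all other paths \emph{idle}.
  Let $M_\vv$ consist of the first, third, fifth, \dots\ edges of each chosen path and the second, fourth, sixth, \dots\ edges of each idle path.
  Then $M_\vv$ is a perfect matching.
  On an idle path, every port has its first choice.
  On a chosen path, every port has its last choice and every spacer has its first choice.

  \begin{claim}\label{cl:matchings}
    Every perfect matching of $\ppp$ equals $M_\vv$ for some $\vv\in V^h$.
  \end{claim}

  \begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
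    For each $i$, the $W$-agents of layers $1,\dots,i$ accept only $U$-agents of these layers.
    The two sets have the same size, so a perfect matching matches them to each other.
    Thus no $U$-agent of layer~$i$ is matched into a later layer, which means that no cross pair is used.

    Now $s_i$ is matched into one path $P(i,v_i)$.
    This forces every other edge of that path, up to and including the edge at~$t_i$.
    The inner agents of each remaining path of layer~$i$ must then be matched among themselves, and there is only one way to do so.
  \end{proof}

  \begin{claim}\label{cl:count}
    The number of pairs that block $M_\vv$ is
    \begin{equation}\label{eq:count}
      h+L^2\cdot\bigl|\{(i,j) : 1\le i<j\le h,\ \{v_i,v_j\}\notin E\}\bigr|.
    \end{equation}
  \end{claim}

  \begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
    Every acceptable pair contains a port, and ports on idle paths never block.
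    A port on a chosen path does not block with a spacer, since the spacers of that path have their first choices.
    It does not block with a selector either, since a selector on its list is its last choice.
    Hence every blocking pair consists of two ports on chosen paths.

    Conversely, every acceptable pair of two such ports blocks, since each of them has its last choice, which is not a port.
    These pairs are the $h$ middle pairs $\{w_1,u_1\}$ of the chosen paths, together with $L^2$ cross pairs for each $i<j$ with $\{v_i,v_j\}\notin E$.
  \end{proof}

  Set $k=n/2$, $\beta=h$, and $L=F(h)\cdot h+1$.
  After computing $F(h)$, we can build $\ppp$ in time polynomial in $|V|$ and~$L$, so this is a parameterized reduction.
  If $G$ has a clique $\{v_1,\dots,v_h\}$, then \eqref{eq:count} equals~$\beta$ for this tuple.
  Otherwise, every tuple has some $i<j$ with $\{v_i,v_j\}\notin E$, so every perfect matching has at least $h+L^2>F(\beta)\cdot\beta$ blocking pairs.
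\end{proof}

We turn to roommates, where agents may stay unmatched.
As in~\cite{CRS25}, we enforce a perfect matching by attaching an even number of new agents to each agent.
This padding technique is standard (see~\cite[Lemma~2]{ABM06} and~\cite[Construction~2]{CHSY18}), and we include the details for completeness.

\begin{corollary}[{\cite[Corollary 1]{CRS25}}]\label{cor:roommates}
  For every computable function $F\colon\mathbb{N}\to\mathbb{N}$, the following two cases are \wone-hard to distinguish with respect to~$\beta$, given a profile and an integer~$\beta$:
  \begin{enumerate}
    \item[(i)] some perfect matching has at most $\beta$ blocking pairs;
    \item[(ii)] every matching has more than $F(\beta)\cdot\beta$ blocking pairs.
  \end{enumerate}
\end{corollary}

\begin{proof}
  Take $\ppp$, $\beta=h$, and $L=F(h)\cdot h+1$ as above.
  For each agent $x$ of~$\ppp$, put $x_0=x$ and add new agents $x_1,\dots,x_{2L}$, with indices taken modulo $2L+1$.
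  Each $x_p$ ranks $x_{p+1},x_{p+2},\dots,x_{p+2L}$ in this order.
  For $x_0$, this ranking is appended to its original list.

  Suppose that $G$ has a clique of size~$h$.
  Take a perfect matching of~$\ppp$ with $\beta$ blocking pairs, and add the pairs $\{x_p,x_{p+L}\}$ for all $x$ and all $p\in[L]$.
  Every original agent prefers its partner to all new agents.
  Every new agent has its partner in position $L$ or $L+1$ of its list, so it can block only with an agent in one of the first $L$ positions.
  But the positions of two new agents on each other's lists sum to $2L+1$.
  Hence no further blocking pair arises.

  Suppose that $G$ has no clique of size~$h$, and let $M$ be any matching.
  If $M$ contains a perfect matching of~$\ppp$, then it inherits more than $F(\beta)\cdot\beta$ blocking pairs from that matching.
  Otherwise, for some~$x$, none of the $2L+1$ agents $x_0,\dots,x_{2L}$ has a partner outside this group, so one of them, say~$x_p$, is unmatched.
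  Every other unmatched agent of the group blocks with~$x_p$.
  In every matched pair $\{x_{p+q},x_{p+r}\}$ with $1\le q<r\le 2L$, the agent $x_{p+r}$ prefers $x_p$ to its partner, so it also blocks with~$x_p$.
  Thus at least half of the other $2L$ agents block with $x_p$, and $L>F(\beta)\cdot\beta$.
\end{proof}

Finally, the number of agents in the proof of Theorem~\ref{thm:main} is linear in~$L$, whereas the penalty in~\eqref{eq:count} is quadratic.
This gives a larger gap without any change to the construction.

\begin{corollary}\label{cor:poly}
  For every fixed $\varepsilon>0$, Theorem~\ref{thm:main} remains true with $F(\beta)\cdot n^{2-\varepsilon}\cdot\beta$ in place of $F(\beta)\cdot\beta$.
  Moreover, \SMI is \np-hard to approximate within a factor of $n^{2-\varepsilon}$, even if $k=n/2$.
\end{corollary}

\begin{proof}
  We may assume that $\varepsilon=1/c$ for a positive integer~$c$.
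  With $Q=4h|V|$, we have $n=h\bigl(2+(4L-2)|V|\bigr)\le QL$.
  Choose $L=\bigl(F(h)\cdot h\cdot Q^2+1\bigr)^c$.
  Then
  \[
    F(h)\cdot n^{2-\varepsilon}\cdot h\ \le\ F(h)\cdot h\cdot Q^2\cdot L^{2-\varepsilon}\ <\ L^2,
  \]
  so Claims~\ref{cl:matchings} and~\ref{cl:count} give the required gap.
  The reduction still runs in \fpt time with respect to~$h$, and for $F\equiv1$ it runs in polynomial time.
\end{proof}

The exponent~$2$ is optimal, because a factor of $n^2$ can be achieved in polynomial time.
Compute a stable matching~\cite{GS62}, and return it if its size is at least~$k$.
Otherwise the optimum is at least~$1$, since all stable matchings have the same size~\cite{GSo85}.
In that case return a maximum matching, which is feasible if any matching is, and which has fewer than $n^2$ blocking pairs.

\section{Conclusion}

The parameterized inapproximability of \SMI already appears in a profile made of parallel paths, joined by pairs that no perfect matching can use.
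In this profile the blocking pairs can be counted exactly, and the count also determines the optimal exponent of~$n$ for polynomial-time approximation with unbounded lists, assuming $\mathsf{P}\ne\np$.
Our argument does not determine this exponent for \SRI, because the padding in Corollary~\ref{cor:roommates} adds many agents.
It would be interesting to find an equally direct construction that does.

\end{document}
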